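# Optimal Nearest Neighbor Representations of Depth-2 Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the closest stored anchor. Kilic, Sima and Bruck represented a symmetric function of $m$ exact threshold gates by $\sum_{t\in\mathcal T}\binom mt2^{m-t}$ anchors, which can be as large as $3^m$. Their gates must satisfy regularity conditions, including orthogonality. We replace this sum by a constant times its largest term, with no condition on the gates. The worst case over all top gates, symmetric or not, is $\Theta(3^m/\sqrt m)$, and for a parity top gate $O((1+\sqrt3)^m)$ anchors suffice. For linear threshold gates with sufficiently many inputs, the worst case is exactly the decision tree size of the top gate. All constructions are explicit and have polynomial resolution.

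## I. Introduction

A nearest neighbor classifier computes by comparing its input with stored points, whereas a neural network composes threshold decisions. A basic question about the two models is how many points must be stored to reproduce a given network. We study it for networks of depth two, in the Boolean setting of Hajnal, Liu and Turán [2].

**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of labeled *anchors* in $\mathbb R^n$ such that, for each input $X$, all anchors closest to $X$ in the Euclidean distance $d$ have label $f(X)$. The least possible number of anchors is $NN(f)$. The *resolution* is the largest bit length of a numerator or denominator of an anchor coordinate.

The first layer of a circuit is given by integer affine forms $L_i(X)=w_i^TX-b_i$, $1\le i\le m$. For a top gate $g:\{0,1\}^m\to\{0,1\}$, a $g\circ\mathrm{ELT}$ circuit applies $g$ to the exact threshold gates $\mathbb 1\{L_i=0\}$. A $g\circ\mathrm{LT}$ circuit applies it to the linear threshold gates $\mathbb 1\{L_i\ge0\}$.

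Let $W$ be the matrix with rows $w_i$, and let $B\ge2$ be an integer bounding every $\|w_i\|_1+|b_i|$. Put $\kappa=1$ if $\operatorname{rank}W<n$ and $\kappa=2$ otherwise. In particular, $\kappa=1$ whenever $n>m$.

**Definition 2.** An *interval* of a symmetric function $g$ is a maximal range of Hamming weights on which $g$ is constant. The number of intervals is $I(g)$, and $\mathcal T$ is the set of their left endpoints.

**Definition 3.** $DT(g)$ is the least number of leaves of a decision tree that computes $g$ by querying single variables.

Throughout, we write
$$F(t)=\binom mt2^{m-t},\qquad t^*=\Big\lfloor\frac{m+1}3\Big\rfloor .$$
The sequence $F$ is unimodal with its maximum at $t^*$, and $F(t^*)=\Theta(3^m/\sqrt m)$.

The closest earlier work is that of Kilic, Sima and Bruck [1]. Their *regularity conditions* require that the $w_i$ be mutually orthogonal and of equal norm, and that the $L_i$ have a common binary zero. Under these conditions, their main result [1, Theorem 2] represents $g\circ\mathrm{ELT}$ for symmetric $g$ with $\sum_{t\in\mathcal T}F(t)$ anchors and resolution $O(\log(mB))$. They also treat $\mathrm{SYM}\circ\mathrm{LT}$ and decision lists. They leave open the removal of regularity, the case $\mathrm{LT}\circ\mathrm{LT}$, and the tightness of their bound for an OR of equalities.

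NN representations are also related to the min-plus threshold functions of Hansen and Podolskii [3]. DiCicco, Podolskii and Reichman [4] showed that the two models agree up to fixing and identifying variables. Exponential lower bounds for particular functions follow from sign-rank [2], [4], and recent work treats almost all functions [5] and local modifications [6]. These results do not determine the optimal size for the circuits of [1].

Our main result, Theorem 2, replaces the sum in [1, Theorem 2] by a constant times its largest term, for every first layer. We complement it with lower bounds that are tight in the worst case, as summarized in Table I. They already hold for regular circuits, provided $n$ is large in terms of $m$. The smaller sizes have a cost in precision: our resolution is $O(m^2\log B)$.

**Table I. Number of anchors.** Our upper bounds are to be multiplied by $\kappa$.

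| Circuit | [1], regular | Upper bound | Worst-case lower bound |
|---|---|---|---|
| $g\circ\mathrm{ELT}$, $g$ symmetric | $\sum_{\mathcal T}F(t)$ | $36\max_{\mathcal T}F(t)$ | $\max_{\mathcal T\setminus\{0\}}F(t)/(m+1)^{3I(g)}$ |
| $g\circ\mathrm{ELT}$, worst $g$ | $3^m$ (symmetric $g$) | $6F(t^*)$ | $F(t^*)$ |
| $\mathrm{PARITY}\circ\mathrm{ELT}$ | $3^m$ | $\frac2{\sqrt3}(1+\sqrt3)^m$ | $5^{m/2}$ |
| $\mathrm{OR}\circ\mathrm{ELT}$ | $(m+2)2^{m-1}$ | $2^{m+1}-1$ | $2^{m+1}-1$ |
| Exact decision lists | $(m+1)2^m$ | $2^{m+1}-1$ | $2^{m+1}-1$ |
| $g\circ\mathrm{LT}$, every $g$ | special $g$ only | $DT(g)$ | $DT(g)$ |
| $\mathrm{LT}\circ\mathrm{LT}$ | open | $\binom{m+1}{\lfloor(m+1)/2\rfloor}$ | $\binom{m+1}{\lfloor(m+1)/2\rfloor}$ |

Section II converts trees of linear tests into anchors. Sections III and IV build such trees for exact and linear threshold gates. Section V proves the lower bounds.

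## II. NN Representations of Selection Trees

We first turn affine forms into anchors. In [4] this is done with one extra input coordinate. We follow that idea, but find the extra direction inside $\mathbb R^n$.

**Lemma 1.** Let $\ell_j(X)=u_j^TX+c_j$, $1\le j\le N$, be labeled integer forms with $\|u_j\|_1+|c_j|\le C$, where $C\ge2$. Suppose that at every input $X$, all forms of maximum value have label $f(X)$.

(a) If a nonzero $v\in\mathbb Z^n$ is orthogonal to all $u_j$, then $f$ has an NN representation with at most $N$ anchors and resolution $O(\log(C\|v\|_1))$.

(b) In any case, $f$ has one with at most $2N$ anchors and resolution $O(\log C)$.

*Proof.* (a) Put $V=\|v\|_2^2$, $\epsilon=1/(5C^2\|v\|_1^2)$ and $o=0$. Give the label of $\ell_j$ to
$$a_j=o+\epsilon u_j+\Big(\frac1{\epsilon V}-\epsilon^2c_j\Big)v .$$
With $Y=X-o$, and using $u_j^Tv=u_j^To=0$, we get
$$\|Y\|_2^2-d(X,a_j)^2=\Big[\frac{2v^TY}{\epsilon V}-\frac1{\epsilon^2V}\Big]+2\epsilon\,\ell_j(X)-\epsilon^2E_j, \tag{1}$$
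where $E_j=\|u_j\|_2^2+2c_jv^TY+\epsilon^2c_j^2V$. Since $|E_j|\le4C^2\|v\|_1^2$, the last term of (1) has absolute value less than $\epsilon$. The bracket does not depend on $j$, and the $\ell_j(X)$ are integers. Hence every closest anchor comes from a form of maximum value. Coinciding anchors with opposite labels are therefore never closest, and we discard them.

(b) For each $\beta\in\{0,1\}$, substitute $X_1=\beta$ in all forms and use the same construction with $v=(2\beta-1)e_1$ and $o=e_1/2$. The bracket in (1) is larger by $2/\epsilon$ for the family with $\beta=X_1$. The other two terms together have absolute value less than $1$. So the closest anchors belong to that family, and within it (a) applies. ∎

A *selection tree* is a rooted tree with labeled leaves whose edges carry integer affine functions of $L_1,\dots,L_m$. At each internal node reached by an input, one outgoing edge must have strictly the largest value, and the input follows that edge. The *weight* of a function is the sum of the absolute values of its coefficients, including the constant term. A *test* "$h\ge0$?" is a node with two edges carrying $2h+1$ and $0$.

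The next proof uses geometric scaling, as is done for decision lists in [1], [3].

**Theorem 1.** Suppose $f$ is computed by a selection tree with $N$ leaves, depth $D$, and edge functions of weight at most $H$. Then $f$ has an NN representation with at most $\kappa N$ anchors and resolution $O(D\log(HB)+m\log B)$.

*Proof.* Let $R=2HB+1$. To a leaf whose path carries $h_1,h_2,\dots$, assign the form $\sum_kR^{D-k}h_k$. Compare the leaf reached by $X$ with another leaf, and suppose their paths first differ at the $k$th edge. Edge values lie in $[-HB,HB]$, so the first form exceeds the second by at least
$$R^{D-k}-2HB\sum_{j=k+1}^DR^{D-j}=1 .$$
Thus Lemma 1 applies with $C=R^{D+1}$.

All $u_j$ lie in the row space of $W$. If $\operatorname{rank}W<n$, Cramer's rule gives a nonzero integer $v$ with $Wv=0$ and $\|v\|_1\le(m+1)B^m$, and we use part (a). Otherwise we use part (b). ∎

## III. NN Representations of Depth-2 Circuits with Exact Threshold Gates

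Let $Z=\{i:L_i=0\}$, so that $f(X)=g(Z)$. The $m$ tests "$L_i\ge0$?" determine the set $S=\{i:L_i\ge0\}$, which contains $Z$. Once $S$ is known, a single test can separate two large families of candidates for $Z$.

**Lemma 2.** Let $J\subseteq S$, and let $\mathcal A,\mathcal B$ be disjoint families of subsets of $J$, each closed under intersection. There is an integer affine function $h$ of $(L_i)_{i\in J}$, of weight at most $(2B)^{|J|}$, such that $h\ge1$ when $Z\cap J\in\mathcal A$ and $h\le-1$ when $Z\cap J\in\mathcal B$.

*Proof.* We use induction on $|J|$. If a family is empty, as must happen for $J=\emptyset$, take $h=\pm1$. Otherwise the smallest members of the two families differ, so one of them is nonempty. By symmetry, assume that some $i$ belongs to all members of $\mathcal B$.

In both families, keep the members containing $i$ and delete $i$ from them. Induction gives a function $h'$ for the resulting families, of weight at most $\omega=(2B)^{|J|-1}$. Put $h=h'+(B\omega+1)L_i$, which has weight at most $2B\omega$. If $L_i=0$, then $h=h'$ is correct. If $L_i\ge1$, then $Z\cap J\notin\mathcal B$, and $h\ge1$ because $|h'|\le B\omega$. ∎

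Every chain of sets is closed under intersection. This lets a tree follow the symmetric chain decomposition of de Bruijn, Tengbergen and Kruyswijk [7], with at most two leaves for a whole chain.

**Theorem 2.** Let $f$ be computed by any $g\circ\mathrm{ELT}$ circuit with $m$ gates in the first layer. Then $f$ has an NN representation of resolution $O(m^2\log B)$ whose number of anchors is at most

(a) $6\kappa F(t^*)$, for every $g$;

(b) $4\kappa\,(F(p)+F(q))$, if $p\le t^*\le q\le m$ and $g$ is constant on $p\le|Z|\le q$;

(c) $36\kappa\max_{t\in\mathcal T}F(t)$, if $g$ is symmetric.

*Proof.* We build a tree of depth at most $2m+1$ and weight $O((2B)^m)$, and apply Theorem 1. The tree first determines $S$. Let $s=|S|$, and let $J_j$ consist of the first $j$ elements of $S$.

**Finding a chain.** After $j$ further steps, the tree knows a chain
$$Y_c\subset Y_{c+1}\subset\dots\subset Y_{j-c},\qquad|Y_k|=k,$$
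that has $Z\cap J_j$ as a member. Call $c$ its *index*. We start with the chain $\{\emptyset\}$. If $i$ is the next element of $S$, then $Z\cap J_{j+1}$ is a member of exactly one of the two chains
$$Y_c,\ \dots,\ Y_{j-c},\ Y_{j-c}\cup\{i\}\qquad\text{and}\qquad Y_c\cup\{i\},\ \dots,\ Y_{j-c-1}\cup\{i\}.$$
The first has index $c$. The second has index $c+1$ or is empty. If it is nonempty, one test from Lemma 2 decides between them.

After $s$ steps, the possible chains partition the subsets of $S$. For $r\le s/2$, exactly $\binom sr$ of them have index at most $r$, because these are the chains containing an $r$-set. The members of a chain with $g=0$ and those with $g=1$ form two disjoint chains, so one more test determines $g(Z)$. The subtree for $S$ thus has at most $2\binom s{\lfloor s/2\rfloor}$ leaves.

**Stopping early.** In case (b), suppose $2p\le s\le2q$, and put $r=\max(p,s-q)\le s/2$. Stop as soon as the index equals $r$. At that point $p\le r\le|Z|\le s-r\le q$, so the output is known.

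Extend each stopped chain by always choosing the first of its two successors. This maps the chains at which the process ends injectively to final chains of index at most $r$. Hence the subtree has at most $2\binom sr\le2\binom sp+2\binom sq$ leaves. Since
$$\sum_s\binom ms\binom st=F(t), \tag{2}$$
all sets $S$ with $2p\le s\le2q$ together contribute at most $2F(p)+2F(q)$ leaves.

**Claim.** If $p\le t^*\le q\le m$, then
$$\sum_{s<2p}\binom ms\binom s{\lfloor s/2\rfloor}\le F(p),\qquad\sum_{s>2q}\binom ms\binom s{\lfloor s/2\rfloor}\le F(q).$$

For $s<2p$, put $u=\lfloor s/2\rfloor\le p-1$. As $3p\le m+1$, we have $s-u\le p\le(m-u)/2$. Therefore
$$\binom ms\binom su=\binom mu\binom{m-u}{s-u}\le\binom mu\binom{m-u}p=\binom mp\binom{m-p}u .$$
Each $u$ arises from at most two values of $s$, and $u<(m-p)/2$. The first sum is thus at most $2\binom mp2^{m-p-1}=F(p)$.

For $s>2q$, put $u=\lceil s/2\rceil\ge q+1$. As $3q\ge m-1$, we have $s-u\ge q\ge(m-u)/2$ and $u>(m-q)/2$. The same calculation, with $q$ in place of $p$, completes the proof of the claim.

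By the claim, the remaining sets $S$ contribute at most $2F(p)+2F(q)$ leaves. This proves (b).

For (a), we never stop early and use the claim with $p=q=t^*$. The sets with $s\ne2t^*$ contribute at most $4F(t^*)$ leaves. By (2), those with $s=2t^*$ contribute at most $2F(t^*)$.

For (c), apply (b) to the interval $[p,q]$ of $g$ that contains $t^*$. Then $p\in\mathcal T$, so it suffices to show $F(q)\le8\max_{\mathcal T}F$. If $q<4m/5$, then $q+1\in\mathcal T$ and $F(q)/F(q+1)=2(q+1)/(m-q)\le8$. Otherwise the entropy bound gives $\binom mq\le2^{0.73m}\le2^q$. Then $F(q)\le F(0)$, and $0\in\mathcal T$. ∎

Regularity can also be removed without losing resolution, if one keeps the larger size. Following the scores of [1], take the form $(m+1)\sum_i\sigma_iL_i+t$ for each $\sigma\in\{-1,0,1\}^m$ with $t\in\mathcal T$ zeros, labeled by the value of $g$ at weight $t$. A maximal form has $\sum\sigma_iL_i=\sum|L_i|$, and its $t$ is the largest element of $\mathcal T$ not exceeding $|Z|$. Lemma 1(b) then gives $2\sum_{\mathcal T}F(t)$ anchors of resolution $O(\log(mB))$.

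Particular top gates allow further savings. Let $\mathrm{TH}_k(Z)=\mathbb 1\{|Z|\ge k\}$ for $1\le k\le m$, and put
$$P(m,k)=\sum_{j=k}^m\binom{j-1}{k-1}2^{j-k}.$$
An *exact decision list* is a circuit whose output depends only on the first $i$, if any, with $L_i=0$.

**Theorem 3.** For every first layer, the following numbers of anchors suffice with resolution $O(m\log(mB))$:

(a) $\kappa\frac2{\sqrt3}(1+\sqrt3)^m$ for $\mathrm{PARITY}\circ\mathrm{ELT}$;

(b) $\kappa(P(m,k)+2^m)$ for $\mathrm{TH}_k\circ\mathrm{ELT}$;

(c) $\kappa(2^{m+1}-1)$ for exact decision lists, including $\mathrm{OR}\circ\mathrm{ELT}$.

*Proof.* (a) Determine $S$ and split it into pairs. For a pair $J=\{i,i'\}$, two tests from Lemma 2 distinguish the cases
$$Z\cap J=\{i\},\qquad Z\cap J=\{i'\},\qquad Z\cap J\in\{\emptyset,J\}.$$
Each case fixes the parity of $|Z\cap J|$. An unpaired element needs two cases. So $S$ contributes at most $\frac2{\sqrt3}3^{s/2}$ leaves, and we sum over $S$.

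(b) Process $j=1,\dots,m$, maintaining that fewer than $k$ of $L_1,\dots,L_{j-1}$ vanish. First test $L_j\ge0$. If it holds, enter a node with the following edges.

- One edge carries $0$ and continues the process.
- For each $(k-1)$-subset $Y$ of $\{i<j:L_i\ge0\}$, an edge carries $1-2\sum_{i\in Y\cup\{j\}}L_i$ and leads to a leaf labeled $1$.

If $L_j$ is the $k$th vanishing form, exactly one edge has positive value. Otherwise all edges to leaves have negative value. Over all earlier sign choices, step $j$ creates $\binom{j-1}{k-1}2^{j-k}$ leaves. After step $m$ there remain $2^m$ leaves, which we label $0$.

(c) Take $k=1$ in (b) and label the leaves according to the list. ∎

## IV. NN Representations of Depth-2 Circuits with Linear Threshold Gates

**Theorem 4.** Every $g\circ\mathrm{LT}$ circuit has an NN representation with at most $\kappa\,DT(g)$ anchors and resolution $O(m\log B)$. If $g$ is symmetric, then
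$$DT(g)=\sum_{\text{intervals }[p,q]}\left[\binom mp+\binom mq-\binom{m-q+p}p\right]. \tag{3}$$
If $g$ is a linear threshold function, then $DT(g)\le\binom{m+1}{\lfloor(m+1)/2\rfloor}$, with equality for $\mathrm{TH}_{\lfloor(m+1)/2\rfloor}$.

*Proof.* Replace each query of an optimal tree for $g$ by the test "$L_i\ge0$?" and apply Theorem 1.

Let $g$ be symmetric. An optimal tree stops in the interval $[p,q]$ as soon as it has seen at least $p$ ones and at least $m-q$ zeros. Its answer string then has exactly $p$ ones or exactly $m-q$ zeros. Padding with zeros matches the strings of the first kind with the $\binom mp$ words of weight $p$. Likewise there are $\binom mq$ strings of the second kind. Exactly $\binom{m-q+p}p$ strings are of both kinds, which gives (3).

Let $g$ be a nonconstant linear threshold function. After negating variables, its weights are nonnegative. Query the variables by decreasing weight, and stop once the value is known. The string at a leaf labeled $1$, padded with zeros, is a true point. Removing its last $1$ makes it false, and hence so does removing any earlier $1$. It is therefore a minimal true point. Dually, leaves labeled $0$ give maximal false points.

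Append $0$ to the minimal true points and $1$ to the maximal false points. The result is an antichain in $\{0,1\}^{m+1}$, so Sperner's theorem gives the bound. The case of equality follows from (3). ∎

Small gates may need fewer than $DT(g)$ anchors. The function $x_1y_1\oplus x_2y_2$ is the OR of $\mathbb 1\{2x_1+2y_1-x_2-y_2\ge3\}$ and the same gate with the indices exchanged, so three anchors represent it. Cartesian products of anchor sets represent XORs on disjoint inputs, much as tensor products do for sign-rank. Hence the inner product mod 2 of two $n$-bit vectors has a representation with at most $3^{\lceil n/2\rceil}$ anchors and constant resolution. This rules out the possibility, raised in [1], that $2^n$ is optimal at constant resolution.

## V. Optimality of the NN Representations

We now take $m$ disjoint blocks, each holding two $\lambda$-bit integers $x_i,y_i$, and let $L_i=x_i-y_i$. The resulting functions are $g\circ\mathrm{EQ}$ and $g\circ\mathrm{COMP}$. Their circuits are regular and have $\kappa=1$. Unused inputs, if there are any, are fixed to $0$. The *pattern* of an input is $\sigma=(\operatorname{sgn}L_i)_i\in\{-1,0,1\}^m$.

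Fix a smallest NN representation of such a function. By Theorem 1, it has $N\le3^m$ anchors. After a small generic perturbation, no input is equidistant from two anchors.

**Lemma 3.** There is a $\lambda_0(m)$ such that for $\lambda\ge\lambda_0(m)$ there are four-element sets $Q_1,\dots,Q_m$ with the following property. On inputs with $x_i,y_i\in Q_i$ for all $i$, the ordering of the anchors by distance depends only on the pattern.

*Proof.* We use the product Ramsey theorem [8, Section 5.1]. It states that if the $m$-tuples $(e_1,\dots,e_m)$ of two-element subsets of a sufficiently large set are colored with a fixed number of colors, then there are five-element sets $Q_i'$ such that all tuples with $e_i\subset Q_i'$ have the same color.

For $e_i=\{\alpha_i<\beta_i\}$, let the color be the list of orderings at the $3^m$ inputs with
$$(x_i,y_i)\in\{(\alpha_i,\beta_i),(\alpha_i,\alpha_i),(\beta_i,\alpha_i)\}.$$
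The number of colors is bounded in terms of $m$. Take $Q_i$ to be $Q_i'$ without its largest element. ∎

From now on $\lambda\ge\lambda_0(m)$, and we consider only the inputs of Lemma 3. Write $a\prec_\sigma a'$ if $a$ is closer than $a'$ at pattern $\sigma$, and say that the closest anchor *wins* at $\sigma$. A pattern $\tau$ is *between* $\sigma$ and $\sigma'$ if, for every $i$, either $\sigma_i\sigma_i'=-1$ or $\tau_i=\operatorname{sgn}(\sigma_i+\sigma_i')$.

**Lemma 4.** If $a\prec_\sigma a'$ and $a\prec_{\sigma'}a'$, then $a\prec_\tau a'$ for every $\tau$ between $\sigma$ and $\sigma'$.

*Proof.* We choose $x,y,x',y'$ so that $(x,y)$ has pattern $\sigma$, $(x',y')$ has pattern $\sigma'$, and both $(x,y')$ and $(x',y)$ have pattern $\tau$. Identify $Q_i$ with $\{1,2,3,4\}$ in increasing order. If $\sigma_i=\sigma_i'$, take $(x_i',y_i')=(x_i,y_i)$. Up to exchanging the two inputs and reversing the order, the other cases are:

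| $(\sigma_i,\sigma_i',\tau_i)$ | $(1,0,1)$ | $(1,-1,1)$ | $(1,-1,0)$ | $(1,-1,-1)$ |
|---|---|---|---|---|
| $(x_i,y_i,x_i',y_i')$ | $(3,1,2,2)$ | $(4,1,2,3)$ | $(2,1,1,2)$ | $(3,2,1,4)$ |

The difference $\Delta=d(\cdot,a')^2-d(\cdot,a)^2$ is a function of $x$ plus a function of $y$. Therefore
$$\Delta(x,y')+\Delta(x',y)=\Delta(x,y)+\Delta(x',y')>0 .$$
By Lemma 3, the two terms on the left have the same sign, so both are positive. ∎

The next lemma finds the root of a decision tree inside an arbitrary representation. Its last step is the known fact that a complete graph colored without three-colored triangles has a monochromatic spanning tree [9]. We include the argument.

**Lemma 5.** Fix some coordinates of the pattern, and let $A$ be the set of anchors that win at some consistent pattern. If $|A|\ge2$, there is a free coordinate $i$ such that no anchor wins both at a consistent pattern with $\sigma_i=1$ and at one with $\sigma_i=-1$.

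*Proof.* Consider only consistent patterns, and call a pattern *full* if its free coordinates are nonzero. Let $a,a'\in A$ be distinct. Both orders of this pair occur. Every pattern lies between two full patterns that are opposite on all free coordinates. By Lemma 4, both orders therefore occur at full patterns. So there are full patterns $\sigma,\sigma'$, differing in a single coordinate $i$, with $a\prec_\sigma a'$ and $a'\prec_{\sigma'}a$.

If $\tau_i=\sigma_i$, then $\sigma$ is between $\tau$ and $\sigma'$, and Lemma 4 forces $a\prec_\tau a'$. Symmetrically, $\tau_i=-\sigma_i$ forces $a'\prec_\tau a$. Color the edge $\{a,a'\}$ with $i$.

No triangle has three colors, since we could set those three coordinates to order its vertices cyclically. Let $K\subseteq A$ be a largest set connected by edges of one color $i$, and suppose $a\in A\setminus K$. No edge from $a$ to $K$ has color $i$. Hence the edges from $a$ to the two ends of an $i$-colored edge in $K$ have equal colors. By connectivity, all edges from $a$ to $K$ have one color, which contradicts the maximality of $K$.

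Thus $K=A$, and every anchor of $A$ lies on an edge of color $i$. It loses to the other end of that edge whenever $\sigma_i$ has one particular sign. ∎

**Theorem 5.** For every $g$ and every $\lambda\ge\lambda_0(m)$, we have $NN(g\circ\mathrm{COMP})=DT(g)$.

*Proof.* Theorem 4 gives the upper bound. Fix some coordinates to $\pm1$, and let $g'$ be the corresponding restriction of $g$. We show $|A|\ge DT(g')$ by induction on the number of free coordinates. This is clear if $g'$ is constant. Otherwise $|A|\ge2$, and Lemma 5 with the induction hypothesis gives an $i$ such that
$$|A|\ge DT(g'|_{z_i=1})+DT(g'|_{z_i=0})\ge DT(g').\qquad∎$$

**Corollary 5.1.** For $n$ large in terms of $m$, the largest NN complexity of an $n$-input $\mathrm{LT}\circ\mathrm{LT}$ circuit with $m$ gates in the first layer is exactly $\binom{m+1}{\lfloor(m+1)/2\rfloor}$. For a fixed symmetric top gate, the largest complexity is exactly (3).

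We return to exact threshold gates.

**Theorem 6.** Let $\lambda\ge\lambda_0(m)$ and $N=NN(g\circ\mathrm{EQ})$.

(a) If $g(Z)=\mathbb 1\{|Z|=t\}$, then $N\ge F(t)$.

(b) If $g=\mathrm{TH}_k$, then $N\ge P(m,k)$. If $g=\mathrm{OR}$, then $N\ge2^{m+1}-1$.

(c) If $g$ is symmetric and nonconstant, then $N\ge(m+1)^{-3I(g)}\max_{t\in\mathcal T\setminus\{0\}}F(t)$.

(d) If $g=\mathrm{PARITY}$, then $N\ge5^{m/2}$.

*Proof.* By Lemma 4, an anchor that wins at two patterns wins at all patterns between them. Let $\mathcal Z_a$ be the family of zero sets of the patterns at which $a$ wins. Choosing $\tau_i\ne0$ on opposite coordinates shows that $\mathcal Z_a$ is closed under intersection. Also, $g$ is constant on $\mathcal Z_a$.

(a) There are $F(t)$ patterns with $t$ zeros. Suppose two of them have the same winner. The intersection of their zero sets must have size $t$, so these sets are equal. The patterns are then opposite in some coordinate, and a pattern with $t+1$ zeros lies between them. This is a contradiction.

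**Claim.** If $g$ is symmetric and $t\in\mathcal T\setminus\{0\}$, there are at least $P(m,t)$ pairs $(a,Z)$ with $Z\in\mathcal Z_a$ and $|Z|=t$.

The number $P(m,t)$ counts the words over $\{-1,0,1\}$ of length at most $m$ that end at their $t$th zero. Hence
$$P(m,t)=2P(m-1,t)+P(m-1,t-1),$$
with $P(m,0)=1$ and $P(m,t)=0$ for $t>m$.

Consider a restriction with $m'$ free coordinates and $t-t'$ fixed zeros, where $t'\ge0$. We show by induction on $m'$ that its patterns give at least $P(m',t')$ pairs. This is clear if $t'=0$ or $t'>m'$. Otherwise patterns with $t$ zeros and with $t-1$ zeros both remain, so Lemma 5 supplies a coordinate $i$. The pairs obtained from $\sigma_i=1$ and from $\sigma_i=-1$ have different anchors. Those obtained from $\sigma_i=0$ differ from both, because $i\in Z$. The recurrence now proves the claim.

(b) A family $\mathcal Z_a$ contains at most one $k$-set, since the intersection of two would have label $0$. By the claim, at least $P(m,k)$ anchors have label $1$. For OR this number is $2^m-1$. In addition, the $2^m$ patterns without zeros have distinct winners of label $0$, because a pattern with a zero lies between any two of them.

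(c) Write $\mathcal T=\{0=t_1<t_2<\cdots\}$ and fix $l\ge2$. Suppose $\mathcal Z_a$ has at least two sets of size $t_l$. Each such set $Z$ then has a proper subset in $\mathcal Z_a$, and we choose a maximal one, $Y$. Two sets with the same $Y$ intersect exactly in $Y$, so each $Y$ is chosen at most $m$ times. Since $g(Y)=g(Z)$, we have $|Y|<t_{l-1}$.

Distinct pairs $(a,Y)$ arise from distinct patterns. Anchors with only one set of size $t_l$ account for at most $N$ of the pairs in the claim. Therefore
$$\frac{F(t_l)}m\le P(m,t_l)\le N+m\sum_{j<t_{l-1}}F(j).$$
It follows that $F(t_2)\le mN$, and that $F(t_l)\le mN+m^3F(t_{l-1})$ whenever $t_{l-1}\le t^*$. By induction, $F(t_l)\le(m+1)^{3(l-1)}N$ for all such $l$. By unimodality, one of them attains the maximum of $F$ over $\mathcal T\setminus\{0\}$.

(d) Two patterns with the same winner are never opposite in a coordinate, since patterns of both parities would lie between them. So the patterns won by $a$ are determined by their zero sets. Give a pattern with zero set $Z$ the mass $2^{-|Z|}$. The total mass is $(5/2)^m$.

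We bound the mass won by $a$ with a weighted form of the eventown argument [10]. Let $Z_0$ be the smallest member of $\mathcal Z_a$. The sets $Z\setminus Z_0$, for $Z\in\mathcal Z_a$, have even sizes and even pairwise intersections. They span a self-orthogonal binary code $\mathcal C$ of dimension $r\le m/2$.

After permuting coordinates, $\mathcal C$ has a generator matrix $[\,I_r\mid G\,]$ with $GG^T=I_r$, so $G$ has rank $r$. Hence $\mathcal C$ projects bijectively onto each of two disjoint sets $J,J'$ of $r$ coordinates. By Cauchy–Schwarz, the mass won by $a$ is at most
$$\sum_{c\in\mathcal C}2^{-|c_J|}\,2^{-|c_{J'}|}\le(5/4)^r\le(5/4)^{m/2}.$$
Thus $N\ge(5/2)^m/(5/4)^{m/2}=5^{m/2}$. ∎

Combining Theorems 2, 3 and 6 gives the following.

**Corollary 6.1.** For $\lambda\ge\lambda_0(m)$:

| Top gate $g$ | $NN(g\circ\mathrm{EQ})$ |
|---|---|
| worst Boolean $g$, or worst symmetric $g$ | $\Theta(3^m/\sqrt m)$ |
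| OR | $2^{m+1}-1$ |
| $\mathrm{TH}_k$, $2\le k\le3m/4$ | $(1+o(1))\,P(m,k)$ |

The last row holds because $P(m,k)/2^m\ge\binom{m-1}{k-1}2^{-k}\to\infty$ in this range.

## VI. Conclusion and Future Directions

We have determined the worst-case number of anchors for depth-2 circuits with $m$ gates in the first layer. The answer is exact for every top gate over linear threshold gates, and tight up to a constant factor for the worst top gate over exact threshold gates.

Three questions remain. The base of the exponential for $\mathrm{PARITY}\circ\mathrm{ELT}$ is only located between $\sqrt5$ and $1+\sqrt3$. The block length $\lambda_0(m)$ comes from Ramsey theory and is very large, and we do not know whether a polynomial length suffices. Finally, it is open how far the resolution can be lowered while keeping the sizes of Theorem 2.
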